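# Covering the Pareto Front by Multistart Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiobjective descent method returns one solution per starting point, so the Pareto front is approximated in practice by running it from a random population. We study the law of the limit value for $r$ objectives on a polytope. For every convex problem with Lipschitz gradients, the projected gradient method with short steps reaches, with positive probability, every part of the front of positive $(r-1)$-dimensional measure. Moreover, $Q$ runs cover each compact part of the front that avoids a closed null set to within $O((\log Q/Q)^{1/(r-1)})$. The exponent is optimal and independent of the number of variables, although the constant is not. The same conclusions hold for the reduced Jacobian method with short steps and a random initial basis, on a nondegenerate polytope, for almost every linear perturbation of any $\mathcal C^2$ problem, convex or not. Finally, an active Armijo line search can destroy these properties. We construct two smooth strongly convex objectives on a $p$-dimensional box for which both methods, started in the interior (the second with a prescribed basis), reach only countably many points of an arc of the front. They need at least of order $\varepsilon^{-(p+1)/2}$ runs to cover this arc to within $\varepsilon$.

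**Keywords** Multiobjective optimization · Pareto front · Multistart · Reduced Jacobian method · Projected gradient method · Armijo line search

**Mathematics Subject Classification** 90C29 · 90C30 · 90C52

## 1 Introduction

A decision maker who faces several conflicting criteria usually wants to see the available trade-offs before choosing one. The object to be computed is therefore the whole Pareto front [1], and a numerical method is judged by the gaps that its output leaves on this front.

The oldest approach minimizes weighted sums of the objectives. It misses the nonconvex parts of the front, and evenly spread weights need not give evenly spread solutions [2]. For linear objectives on a polytope, almost every weight leads to one of finitely many values. Adaptive choices of the scalarization parameters were designed to reduce such defects [3,4].

Descent methods dispense with these parameters. They include steepest descent [5], the projected gradient method (PGM) of Graña Drummond and Iusem [6], and the reduced Jacobian method (RJM) of El Maghri and Elboulqe [7], with its later variants [8,9]. Their theory now covers convergence of the iterates and rates [8,10,11], but it concerns a single run. The front is obtained by repeating the run from many random points. In the experiments of [7], this procedure recovered convex, nonconvex and local fronts with modest populations, even with 200 variables. The authors suggested that RJM takes a short route to the front, so that dispersed starting points give dispersed solutions.

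To our knowledge, this explanation has not been proved. Guarantees for sets of solutions exist for other algorithms, such as front descent with exploration steps [12] and random search with an archive [13]. The theory of planning procedures shows that Pareto optima can be reached by varying the procedure [14], but says nothing about probabilities. Plain random sampling is known to be poor in high dimension [15]. The descent property itself only shows that a run started within $\varepsilon$ of a properly efficient point ends within $O(\varepsilon)$ of its value. On a feasible set of dimension $p$, such a start has probability of order $\varepsilon^p$, whereas the front of $r$ objectives has dimension at most $r-1$.

The closest available tool is the theory of stable foliations [16]. It gives a smooth limit map for a smooth iteration near a normally attracting manifold of fixed points, such as a nondegenerate interior part of the Pareto set in the sense of Smale [17]. It does not apply to RJM, whose iteration map has kinks on the Pareto set itself. Nor does it apply to general convex problems, where solutions need not be isolated, convergence may be sublinear and active constraints may never settle. In general the steepest descent direction is not even Lipschitz [18].

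In this paper, we bound from below the law of the limit value. Our main result, Theorem 4.1, concerns PGM with short steps on *every* convex problem with Lipschitz gradients over a polytope. Outside a closed null subset of the front, which is finite for two objectives, this law has a locally positive density. No second-order condition, strict complementarity or uniqueness of solutions is assumed. It follows that $O(\varepsilon^{-(r-1)}\log(1/\varepsilon))$ random runs cover any compact part of the remaining front to within $\varepsilon$, which is optimal up to the logarithm. Theorem 3.1 gives the same conclusion for RJM with short steps and a random initial basis, on a nondegenerate polytope, for almost every linear perturbation of an arbitrary $\mathcal C^2$ problem. It also covers local fronts.

The restriction on the steps matters. Theorem 5.1 exhibits a smooth strongly convex problem on which Armijo backtracking leaves only countably many points of an arc of the front reachable from the interior. Thus descent methods can suffer from the very defect for which weighted sums are criticized. We also show that the exceptional set cannot be dropped, and that the constants may deteriorate exponentially with the dimension.

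The proofs start from the known fact that all objectives have the same directional derivative when all multipliers are positive (see, e.g., [19]). The main new step is an energy estimate for two neighboring runs. It allows their distance to grow like $\sqrt k$, yet shows that their positions along the front stay close. We combine it with the finite length of self-contracted sequences [20], which was applied to scalar algorithms in [21].

## 2 Multistart Descent Principle

Let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. We assume that $S$ is bounded and contains a point $x>0$, so that its dimension is $p=n-m$. Let $F=(f_1,\dots,f_r)$, $r\ge2$, be $\mathcal C^1$ near $S$, with Jacobian $JF$. We consider

$$\text{(MOP)}\qquad \text{Min } F(x)\quad\text{subject to}\quad x\in S.$$

A point $x\in S$ is *efficient* if no $x'\in S$ has $F(x')\le F(x)$ and $F(x')\ne F(x)$. It is *weakly efficient* if no $x'\in S$ has $F(x')<F(x)$. The *Pareto front* $\mathcal F$ is the image of the efficient set. It is a Borel set, because the dominated points of $F(S)$ form a countable union of compact sets.

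Put $e=(1,\dots,1)$ and $\Lambda=\{\lambda\in\mathbb R^r_+:e\cdot\lambda=1\}$. Every locally weakly efficient point $x$ is *Pareto KKT-stationary* [7, Theorem 2.1]: there are $\lambda\in\Lambda$, $u\in\mathbb R^n_+$ and $v\in\mathbb R^m$ with

$$JF(x)^{\rm T}\lambda+A^{\rm T}v=u,\qquad u\cdot x=0. \tag{1}$$

We write $I(x)=\{i:x_i=0\}$ and $T_x=\{h:Ah=0,\ h_{I(x)}=0\}$. This is the direction space of the smallest face of $S$ containing $x$, and (1) implies $JF(x)^{\rm T}\lambda\perp T_x$.

Let $\pi$ be the orthogonal projection of $\mathbb R^r$ onto $H=e^\perp$. The difference of two points of $\mathcal F$ has a nonnegative and a nonpositive component. Writing it as $\pi(y-y')+\tau e$, we get $|\tau|\le\|\pi(y-y')\|$, hence

$$\|y-y'\|\le\sqrt{r+1}\,\|\pi(y-y')\|\qquad(y,y'\in\mathcal F). \tag{2}$$

Thus $\pi y$ records the position of $y$ along the front. The word *area* means $(r-1)$-dimensional Hausdorff measure. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the part of the front considered.

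### 2.1 The Two Methods

Fix a scale $\alpha>0$ and an Armijo constant $\beta\in\,]0,1[$. Both methods compute a direction $d$ at $x$ and stay at $x$ if $d=0$. Otherwise they move to $x+td$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$x+td\in S,\qquad F(x+td)<F(x)+\beta t\,JF(x)d. \tag{3}$$

**PGM** [6]. The direction is the solution of

$$\text{Min}\ \Big\{\alpha\max_j\nabla f_j(x)\cdot d+\tfrac12\|d\|^2\ :\ x+d\in S\Big\}. \tag{4}$$

**RJM** [7]. Here $S$ is assumed *nondegenerate*: every $x\in S$ has a basis $B$ of $A$ with $x_B>0$. Let $N$ be the complement of $B$, and let $U_N=JF_N-JF_BA_B^{-1}A_N$ be the reduced Jacobian. Let $\phi\ge0$ vanish only at $0$, and let $\lfloor\cdot\rfloor_\pm$ denote positive and negative parts. One solves

$$(\mathcal P_x)\qquad \underset{\lambda\in\Lambda}{\text{Min}}\ \ \frac12\sum_{i\in N}\big(\lfloor u_i\rfloor_-^2+\phi(x_i)\lfloor u_i\rfloor_+^2\big),\qquad u=U_N(x)^{\rm T}\lambda,$$

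and sets

$$d_i=\alpha\big(\lfloor u_i\rfloor_--\phi(x_i)\lfloor u_i\rfloor_+\big)\quad(i\in N),\qquad d_B=-A_B^{-1}A_Nd_N. \tag{5}$$

The basis is changed only when a basic variable vanishes. Ties are broken by any Borel rule. By [7, Lemmas 3.1, 3.2 and Proposition 3.1], the following facts hold for $\alpha=1$:

- the gradient of the objective of $(\mathcal P_x)$ at its solution is $-U_Nd_N$;
- $U_Nd_N\le-2\min(\mathcal P_x)\,e$;
- $d=0$ exactly when $x$ is Pareto KKT-stationary.

The pseudocode of [7] is the case $\alpha=1$. For both methods, using the scale $\alpha$ amounts to using the scale $1$ on $\alpha F$. We may therefore take $\alpha=1$ in the proofs.

### 2.2 The Law of the Limit Value

The values $F(x^k)$ decrease along a run, so they have a limit $Y$. Let $x^0$ be uniform on $S$. For RJM, unless stated otherwise, the initial basis is drawn independently and uniformly among the bases of $A$. All of them are admissible, since $x^0>0$ almost surely. We denote by $\nu$ the law of $Y$.

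**Definition 2.1** A measure $\nu$ on $\mathbb R^r$ is *full* on a Borel set $K$ if there is $c>0$ such that

(a) $\nu(Z)\ge c\operatorname{area}(Z)$ for every Borel set $Z\subseteq K$;

(b) $\nu(\{y':\|y'-y\|\le\varepsilon\})\ge c\,\varepsilon^{r-1}$ for all $y\in K$ and $\varepsilon\in\,]0,1]$.

Fullness passes to Borel subsets and finite unions. For the limit values $Y_1,\dots,Y_Q$ of $Q$ independent runs, put

$$\operatorname{gap}_Q(K)=\sup_{y\in K}\ \min_{i\le Q}\|y-Y_i\|.$$

The next estimate is standard for random coverings (see, e.g., [22]).

**Proposition 2.1** *If $\nu$ is full on $K$, then for $\varepsilon\in\,]0,1]$,*

$$\mathbb P\big(\operatorname{gap}_Q(K)>\varepsilon\big)\le C\varepsilon^{1-r}\exp(-cQ\varepsilon^{r-1}),$$

*and almost surely*

$$\operatorname{gap}_Q(K)=O\big((\log Q/Q)^{1/(r-1)}\big). \tag{6}$$

*If $K\subseteq\mathcal F$ has positive area, any $Q$ points leave a gap of at least $cQ^{-1/(r-1)}$.*

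*Proof* Take a maximal $\varepsilon/2$-separated subset of $K$. The balls of radius $\varepsilon/5$ around its points are disjoint, so by (b) it has at most $C\varepsilon^{1-r}$ points. Each ball of radius $\varepsilon/2$ around one of them is missed with probability at most $\exp(-cQ\varepsilon^{r-1})$. This proves the first bound, and (6) follows from the Borel–Cantelli lemma. For the last claim, $\pi K$ has positive area by (2), and it is covered by $Q$ balls of $H$ whose radius is the gap. □

Fullness will be obtained from the following criterion.

**Lemma 2.1** *Let $V$ be a neighborhood of $\bar x$ in $S$, and put $\bar y=F(\bar x)$. Let $\mathcal M\subseteq\mathbb R^r$ be a Borel set on which $\pi$ is injective with Lipschitz inverse, and let $Y:V\to\mathcal M$ be Lipschitz. Suppose that*

$$\pi JF(\bar x)T_{\bar x}=H,\qquad \pi\big(Y(\bar x+h)-F(\bar x+h)\big)=o(\|h\|)\quad(h\in T_{\bar x}). \tag{7}$$

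*Then the image under $Y$ of the $p$-dimensional volume on $V$ is full on $\{y\in\mathcal M:\|\pi(y-\bar y)\|\le\rho\}$, for some $\rho>0$.*

*Proof* Let $R:H\to T_{\bar x}$ be a linear right inverse of $\pi JF(\bar x)$. Then $\ker A=RH\oplus\mathcal K$, where $\mathcal K=\ker A\cap\ker\pi JF(\bar x)$. If $\hat x>0$ is feasible, the $\mathcal K$-component of $\hat x-\bar x$ is positive on $I(\bar x)$. Hence

$$\mathcal W=\{w\in\mathcal K:\ w_{I(\bar x)}>0,\ \|w\|<a'\}$$

is nonempty and open in $\mathcal K$ for every $a'>0$. For small $a,a'$, the map

$$\Phi_w(z)=\pi\big(Y(\bar x+Rz+w)-\bar y\big)$$

is defined for $z\in H$, $\|z\|\le a$ and $w\in\mathcal W$, and also for $w=0$.

By (7), we can fix $a$ so that $\|\Phi_0(z)-z\|\le a/4$. Since $Y$ is Lipschitz, we can then fix $a'$ so that $\|\Phi_w(z)-z\|\le a/2$. For $s\in H$ with $\|s\|\le a/2$, Brouwer's theorem applied to $z\mapsto s+z-\Phi_w(z)$ gives a solution of $\Phi_w(z)=s$. The maps $\Phi_w$ are uniformly Lipschitz, so every Borel subset $Z$ of this smaller ball satisfies $\operatorname{area}(Z)\le C\operatorname{area}(\Phi_w^{-1}Z)$. Integrating over $\mathcal W$ (no integration is needed if $\mathcal K=\{0\}$) gives

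$$\operatorname{vol}\{x\in V:\pi(Y(x)-\bar y)\in Z\}\ge c\operatorname{area}(Z).$$

As $\pi$ is bi-Lipschitz on $\mathcal M$, both parts of Definition 2.1 follow with $\rho=a/4$. □

### 2.3 Two Neighboring Runs

Consider unit steps $x^+=x+d$ and $x'^+=x'+d'$. In Sects. 3 and 4 we write

$$h=x-x',\qquad w=d-d',\qquad h^+=h+w,\qquad \sigma=\pi JF(x')h,\qquad \sigma^+=\pi JF(x'^+)h^+.$$

To first order, $\sigma$ is the separation of the two runs along the front. We call a direction *balanced* if $\pi JF(x)d=0$, that is, if all objectives have the same derivative along it. If $d$ and $d'$ are balanced, then $\pi JF(x')w=\pi(JF(x')-JF(x))d$, and therefore

$$\sigma^+-\sigma=\pi\big(JF(x')-JF(x)\big)d+\pi\big(JF(x'^+)-JF(x')\big)h^+. \tag{8}$$

We shall also compare a run with its own shift. For $(x,x')=(x^{k+1},x^k)$, we have $h=d^k$ and $h^+=d^{k+1}$, and $\sigma=0$ if $d^k$ is balanced.

## 3 RJM on Nonconvex Problems

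In this section, $S$ is nondegenerate, $F$ is $\mathcal C^2$ near $S$, and $\phi(t)=|t|$. This is the continuous scheme used in the experiments of [7].

Let $M\ge1$ bound the coordinates of the points of $S$. For every basis, regard the $f_j$ as functions of $x_N$. Let $L$ bound the norms of their Hessians, and let $L'$ bound the absolute values of their partial derivatives, over $S$ and over all bases. The steps are called *short* if

$$\alpha ML<2(1-\beta),\qquad \alpha L'<1. \tag{9}$$

### 3.1 Regular Points

**Definition 3.1** A point $x\in S$ is *regular* if it satisfies (1) and

(a) $\lambda>0$, and $u_i>0$ for all $i\in I(x)$;

(b) $\pi JF(x)T_x=H$;

(c) $\nabla^2(\lambda\cdot F)(x)$ is positive definite on $T_x^0=\{h\in T_x:\pi JF(x)h=0\}$.

The Hessian in (c) may have negative directions in $T_x$. So a regular point need not minimize any weighted sum, even locally.

The following lemma adapts the genericity argument of Spingarn and Rockafellar [23].

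**Lemma 3.1** *For $a\in\mathbb R^n$, let $F_a(x)=F(x)+(a\cdot x)e$. For almost every $a$, the locally weakly efficient points of $F_a$ that are not regular are mapped by $\pi F_a$ into a subset of $H$ of zero area.*

*Proof* Note that $\pi F_a=\pi F$. Let $G$ be a nonempty face of $S$, with direction space $T$ and orthogonal projection $P_T$. For $x$ near $G$ in its affine hull and $e\cdot\lambda=1$, put

$$\Psi_G(x,\lambda)=\big(-P_TJF(x)^{\rm T}\lambda,\ \pi F(x)\big)\in T\times H.$$

This is a $\mathcal C^1$ map between spaces of equal dimension, so its critical values form a null set by Sard's theorem. The pairs for which $x$ is on the relative boundary of $G$, or some $\lambda_j$ vanishes, also have a null image. Call $(a,s)\in\mathbb R^n\times H$ *bad* if, for some face, $(P_Ta,s)$ lies in one of these null sets. By Fubini's theorem, for almost every $a$ the bad $s$ form a null set.

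Let $x$ be locally weakly efficient for $F_a$, with multipliers as in (1), and suppose that $(a,\pi F(x))$ is not bad. For the smallest face $G$ containing $x$, we have $\Psi_G(x,\lambda)=(P_Ta,\pi F(x))$. Hence $\lambda>0$ and the derivative of $\Psi_G$ is invertible. This gives (b), and shows that the Hessian in (c) is nonsingular on $T_x^0$.

On the manifold $\{x'\in G:\pi F(x')=\pi F(x)\}$, whose tangent space at $x$ is $T^0_x$, the difference $F_a(x')-F_a(x)$ is a multiple of $e$. So $x$ locally minimizes $\lambda\cdot F_a$ there. The gradient of this function is orthogonal to $T_x$, so its Hessian is positive semidefinite on $T_x^0$. This proves (c).

Finally, let $i\in I(x)$. By nondegeneracy of $S$, the point $x$ lies on the relative boundary of the face $G'=\{x'\in S:x'_{I(x)\setminus\{i\}}=0\}$. Let $T'$ be its direction space. If $u_i=0$, then $\Psi_{G'}(x,\lambda)=(P_{T'}a,\pi F(x))$, and the pair is bad. Thus (a) holds. □

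### 3.2 Stability Near a Regular Point

Take $\alpha=1$ and assume (9). Fix a regular point $\bar x$, with multipliers $\bar\lambda,\bar u$, and a basis with $\bar x_B>0$. In this subsection we identify $x$ with $x_N\in\mathbb R^p_+$ and $d$ with $d_N$, so that $JF$ becomes $U=U_N$. Put

$$I=I(\bar x),\qquad J=N\setminus I,\qquad \Gamma=\pi U(\bar x),\qquad W=\nabla^2(\bar\lambda\cdot F)(\bar x).$$

Condition (b) says that $\Gamma_J$ maps onto $H$.

**Lemma 3.2** *There are a neighborhood $V$ of $\bar x$, a seminorm $\|\cdot\|_*$ and $q\in\,]0,1[$ with the following properties.*

(i) *On $V$, the direction is balanced, the unit step is taken, and the basis is kept. Every Pareto KKT-stationary point of $V$ is regular.*

(ii) *For $x'\in V$ and every vector $z$, $\ \|z\|\le C(\|z\|_*+\|\pi U(x')z\|)$.*

(iii) *For $x,x'\in V$, $\ \|w\|\le C\|h\|$ and $\|h^+\|_*\le q\|h\|_*+C\|\sigma\|$.*

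*Proof* (i) The optimal value of $(\mathcal P_{\bar x})$ is zero. Any solution therefore satisfies $\Gamma_J^{\rm T}(\lambda-\bar\lambda)=0$, and so equals $\bar\lambda$. By continuity and compactness, as $V$ shrinks, the solutions of $(\mathcal P_x)$ tend to $\bar\lambda$ and $d$ tends to $0$. In particular $\lambda>0$ and $u_I>0$ on a small $V$. Optimality of $\lambda$ in the relative interior of $\Lambda$ gives $\pi U(x)d=0$.

Since $|u_i|<1$ and $d$ is small, $x+d$ is feasible with positive basic variables. Also $\|d\|^2\le2M\min(\mathcal P_x)\le-M\nabla f_j(x)\cdot d$. Hence

$$f_j(x+d)-f_j(x)\le(1-ML/2)\,\nabla f_j(x)\cdot d,$$

and (3) holds with $t=1$ when $d\neq0$. At a stationary point of $V$, the relations $d=0$ and $u_I>0$ force $x_I=0$. Such a point has the same active set as $\bar x$, and conditions (a)–(c) persist by continuity.

(ii)–(iii) Let $\mu=\lambda-\lambda'\in H$. Below, the $o(\cdot)$ terms are uniform as $V$ shrinks, and the constants do not grow as it does. We have

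$$u-u'=Wh+\Gamma^{\rm T}\mu+o(\|h\|+\|\mu\|).$$

The function $u\mapsto\lfloor u\rfloor_--x_i\lfloor u\rfloor_+$ has slopes $-1$ and $-x_i$. Since $x'_I$ and $u'_J$ tend to zero, (5) gives

$$\begin{aligned}w_I&=-\operatorname{diag}(\bar u_I)h_I+o(\|h\|+\|\mu\|),\\ w_J&=-D\,(Wh+\Gamma^{\rm T}\mu)_J+o(\|h\|+\|\mu\|).\end{aligned} \tag{10}$$

Here $D$ is a diagonal matrix that depends on $(x,x')$, with entries in $[c,M]$. Both directions are balanced, so $\Gamma w=o(\|w\|+\|h\|)$. Insert (10) in this relation. As $\Gamma_JD\Gamma_J^{\rm T}$ is uniformly positive definite on $H$, we obtain $\|\mu\|+\|w\|\le C\|h\|$.

Let $P$ be the orthogonal projection onto $T^0=\{z:z_I=0,\ \Gamma z=0\}$. Every vector $z$ satisfies

$$\|z-Pz\|\le C(\|z_I\|+\|\Gamma z\|). \tag{11}$$

In particular, $\|w-Pw\|\le C\|h_I\|+o(\|h\|)$. On $T^0$, define $\hat W=PWP$ and $\hat D=(PD^{-1}P)^{-1}$. Their eigenvalues lie in $[c,L]$ and $[c,M]$, respectively. Multiply the second line of (10) by $PD^{-1}$, which removes the term in $\mu$. This yields

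$$Ph^+=(\mathrm{Id}-\hat D\hat W)Ph+O(\|h_I\|+\|\Gamma h\|)+o(\|h\|).$$

In the norm $\|\hat W^{1/2}\cdot\|$, the operator $\mathrm{Id}-\hat D\hat W$ is represented by the symmetric matrix $\mathrm{Id}-\hat W^{1/2}\hat D\hat W^{1/2}$. Since $ML<2$, it is a strict contraction, uniformly in $D$. The first line of (10), with $0<\bar u_i<1$, gives $\|h_I^+\|\le q'\|h_I\|+o(\|h\|)$ for some $q'<1$.

Set $\|z\|_*=\|\hat W^{1/2}Pz\|+C_0\|z_I\|$. For large $C_0$, there is $q''<1$ such that

$$\|h^+\|_*\le q''\|h\|_*+C\|\Gamma h\|+o(\|h\|).$$

Assertion (ii) follows from (11), because $\pi U(x')\to\Gamma$. Since $\Gamma h=\sigma+o(\|h\|)$, assertion (ii) allows us to absorb the error terms, which proves (iii). □

The next proposition makes the observation of [7] precise. Near a regular point, RJM moves $F(x)$ almost parallel to $-e$, and it almost preserves the spacing of the population along the front.

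**Proposition 3.1** *For all small $\eta>0$, the runs started within $\eta$ of $\bar x$ with the chosen basis stay in $V$. They converge at a uniform linear rate to regular points. The limit point is a Lipschitz function of the starting point, and any two such starting points satisfy*

$$\big\|\pi\big(Y(x)-Y(x')\big)-\pi\big(F(x)-F(x')\big)\big\|\le C\eta\,\|x-x'\|, \tag{12}$$

*with $C$ independent of $\eta$.*

*Proof* Lemma 3.2(iii) with $x'=\bar x$ gives $\|d^0\|\le C\eta$. Compare the run with its shift. As long as it stays in $V$, we get $\|d^{k+1}\|_*\le q\|d^k\|_*$ and $\|d^k\|\le C\|d^k\|_*$, hence $\|d^k\|\le C\eta q^k$. By induction, the run never leaves $V$ if $\eta$ is small. It converges to a zero of the continuous map $d$, which is regular by Lemma 3.2(i).

For two runs, put $\Omega_k=\max(\|h^0\|,\|\sigma^0\|,\dots,\|\sigma^k\|)$. Iterating (iii) and using (ii) gives $\|h^k\|\le C\Omega_k$. Then (8) yields

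$$\|\sigma^{k+1}-\sigma^k\|\le C\eta q^k\Omega_k.$$

It follows that $\Omega_k\le C\|h^0\|$, which proves the Lipschitz property, and that $\|\sigma^k-\sigma^0\|\le C\eta\|h^0\|$. Finally, $\pi(F(x^k)-F(x'^k))=\sigma^k+O(\|h^k\|^2)$, and $\|h^k\|^2\le C\eta\|h^0\|$. Letting $k\to\infty$ proves (12). □

### 3.3 Covering by RJM

**Theorem 3.1** *Let $S$ be nondegenerate and let $F$ be $\mathcal C^2$ near $S$. Run RJM with $\phi(t)=|t|$, a uniform starting point and a uniformly drawn initial basis.*

(i) *Under (9), the law $\nu$ is full on $F(X)$ for every compact set $X$ of regular points, whether or not they are globally efficient.*

(ii) *For almost every $a\in\mathbb R^n$, the problem with objective $F_a$ has a closed set $\Sigma$, with $\operatorname{area}(\mathcal F\cap\Sigma)=0$, such that the following holds whenever $\alpha$ satisfies (9) for $F_a$. On every compact $K\subseteq\mathcal F\setminus\Sigma$, the law $\nu$ is full and (6) holds. In particular, $\nu(Z)>0$ for every Borel set $Z\subseteq\mathcal F$ of positive area.*

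*Proof* (i) Fix $\bar x\in X$ and a basis with $\bar x_B>0$. This basis is drawn with positive probability. Take $V$ compact, and let $\mathcal M$ be the image under $F$ of the stationary points of $V$. For two such points $h^+=h$, so Lemma 3.2 gives

$$\|h\|\le C\|\sigma\|\le C\|\pi(F(x)-F(x'))\|+C\|h\|^2.$$

For small $V$, the map $\pi$ is thus injective on $\mathcal M$ with Lipschitz inverse. By Proposition 3.1, $Y$ is a Lipschitz map into $\mathcal M$ near $\bar x$. Inequality (12), with $x'=\bar x$ and $\eta=\|x-\bar x\|$, gives the second part of (7), and the first part is condition (b). By Lemma 2.1, $\nu$ is full on the image of a neighborhood of $\bar x$ in $X$. Finitely many such neighborhoods cover $X$.

(ii) Take $a$ as in Lemma 3.1, and let $\Sigma$ be the image of the weakly efficient points that are not regular. The weakly efficient set is compact, and its regular points are relatively open by Lemma 3.2(i). Hence $\Sigma$ is closed. Lemma 3.1 and (2) show that $\mathcal F\cap\Sigma$ has zero area. For compact $K\subseteq\mathcal F\setminus\Sigma$, apply (i) to $X=S\cap F_a^{-1}(K)$, and then Proposition 2.1. A Borel subset of $\mathcal F$ of positive area contains such a set $K$ of positive area. □

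## 4 PGM on Arbitrary Convex Problems

We now remove all genericity assumptions. Let each $f_j$ be convex on $\mathbb R^n$ with an $L$-Lipschitz gradient. The polytope may be degenerate. The steps of PGM are called *short* if

$$\alpha L\le1,\qquad \alpha L<2(1-\beta). \tag{13}$$

We use two known results.

- *Cocoercivity* [24, Theorem 2.1.5]: for all $x,x'$,
$$\|\nabla f_j(x)-\nabla f_j(x')\|^2\le L\,(\nabla f_j(x)-\nabla f_j(x'))\cdot(x-x').$$
- *Finite length* [20] (see [21] for the formulation for sequences): if a bounded sequence in $\mathbb R^n$ satisfies $\|x^j-x^l\|\le\|x^i-x^l\|$ whenever $i\le j\le l$, then $\sum_k\|x^{k+1}-x^k\|$ is at most $C_n$ times its diameter, where $C_n$ depends only on $n$. Such a sequence is called *self-contracted*.

Take $\alpha=1$ and assume (13). The solution $d$ of (4) is unique, hence continuous in $x$. There is a multiplier $\lambda\in\Lambda$, supported on the indices that attain the maximum in (4), such that

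$$-d-JF(x)^{\rm T}\lambda\in\mathcal N_S(x+d), \tag{14}$$

where $\mathcal N_S$ denotes the normal cone.

**Lemma 4.1** *PGM always takes the unit step, and $F(x^+)\le F(x)-\frac12\|d\|^2e$. For every $z\in S$,*

$$2\lambda\cdot\big(F(x^+)-F(z)\big)\le\|x-z\|^2-\|x^+-z\|^2. \tag{15}$$

*Every run converges, and $\sum_k\|d^k\|\le\ell:=C_n\operatorname{diam}S$.*

*Proof* Testing (14) at $x$ gives $\nabla f_j(x)\cdot d\le\lambda\cdot JF(x)d\le-\|d\|^2$. Therefore $f_j(x+d)-f_j(x)\le(1-L/2)\nabla f_j(x)\cdot d$, which proves the first sentence. By convexity, $L\le1$ and (14),

$$\lambda\cdot(F(x^+)-F(z))\le\lambda\cdot JF(x)(x^+-z)+\tfrac12\|d\|^2\le-d\cdot(x^+-z)+\tfrac12\|d\|^2.$$

This is (15). Taking for $z$ a later iterate shows that the run is self-contracted. □

### 4.1 Exceptional Values

Call $x\in S$ *exceptional* if $JF(x)^{\rm T}\lambda\perp T_x$ for some $\lambda\in\Lambda$ that has a zero component. Let $\Sigma$ be the image of the exceptional points under $F$.

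**Lemma 4.2** (i) *The set $\Sigma$ is closed, and $\mathcal F\cap\Sigma$ has zero area. If $r=2$, then $\mathcal F\cap\Sigma$ is finite.*

(ii) *If $\bar x\in S$ and $F(\bar x)\in\mathcal F\setminus\Sigma$, then the multiplier $\bar\lambda$ in (1) is positive, and $\pi JF(\bar x)T_{\bar x}=H$.*

*Proof* (i) Since $T_x\subseteq T_{x'}$ for $x'$ near $x$, the exceptional points form a compact set. Let $x$ be exceptional with $\lambda_j=0$, and let $G$ be its smallest face. By convexity, $x$ minimizes $\lambda\cdot F$ on $G$. So $F(x)$ lies on the boundary of the convex cylinder $F(G)+\mathbb R^r_++\mathbb Re^j$, where $e^j$ is the $j$th coordinate vector.

This boundary is the product of an $(r-2)$-dimensional Lipschitz graph and the line $\mathbb Re^j$. Each line parallel to $e^j$ contains at most one point of $\mathcal F$. By Fubini's theorem, $\mathcal F$ meets the boundary in a set of zero area, and in at most one point if $r=2$. There are finitely many pairs $(G,j)$.

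(ii) Positivity follows from the definition. If $\pi JF(\bar x)T_{\bar x}\ne H$, there is $\mu\in H\setminus\{0\}$ with $JF(\bar x)^{\rm T}\mu\perp T_{\bar x}$. The line $\bar\lambda+\mathbb R\mu$ meets the relative boundary of $\Lambda$, so $\bar x$ would be exceptional. □

### 4.2 Stability of the Limit Value

Fix $\bar y\in\mathcal F\setminus\Sigma$, and put

$$X=\{x\in S:F(x)=\bar y\},\qquad V=\{x\in S:F(x)\le\bar y+\eta e\}\quad(\eta>0).$$

The set $V$ is a convex neighborhood of $X$ in $S$, and runs never leave it. Since $\bar y$ is efficient, $V$ shrinks to $X$ as $\eta\downarrow0$. The set $X$ may be large, and a run may travel far inside $V$.

**Lemma 4.3** *There are $\eta,\eta_0>0$ with the following properties.*

(i) *On $V$, every multiplier in (14) satisfies $\lambda\ge ce$, the direction is balanced, and $Y(x)\in\mathcal F$.*

(ii) *Let $x,x'\in V$ with $\|x-x'\|\le\eta_0$, and let $g$ be the Frobenius norm of $JF(x)-JF(x')$. Then*

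$$\|h^+\|^2+cg^2\le\|h\|^2+C\|\sigma\|^2. \tag{16}$$

(iii) *Every run in $V$ satisfies*

$$\|d^{k+1}\|^2+c\|JF(x^{k+1})-JF(x^k)\|^2\le\|d^k\|^2. \tag{17}$$

*Proof* (i) By the decrease in Lemma 4.1, $\sup_V\|d\|\to0$ as $\eta\downarrow0$. If the bound on $\lambda$ failed for all small $\eta$, passing to the limit in (14) would give an exceptional point of $X$. So $\lambda\ge ce$, all indices attain the maximum in (4), and $d$ is balanced. Passing to the limit in (14) along a run shows that its limit minimizes a weighted sum with positive weights. The limit is therefore efficient.

(ii) By Lemma 4.2(ii), each $\bar x\in X$ has a neighborhood whose feasible points $z$ satisfy $T_{\bar x}\subseteq T_z$ and

$$\|P_{T_{\bar x}}JF(z)^{\rm T}\mu\|\ge c\|\mu\|\qquad(\mu\in H).$$

Cover $X$ by finitely many of these neighborhoods. Choose $\eta_0$ so that every closed ball of radius $3\eta_0$ centered in $X$ lies in one of them. Then take $\eta$ so small that $V$ is within $\eta_0$ of $X$ and $\|d\|\le\eta_0$ on $V$.

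The four points $x,x',x^+,x'^+$ now lie in one neighborhood. Both normal vectors in (14) are thus orthogonal to the same space $T_{\bar x}$. Write $G=JF(x)-JF(x')$ and $\mu=\lambda-\lambda'$. Subtracting the two relations (14) and projecting onto $T_{\bar x}$ gives

$$\|\mu\|\le C(\|w\|+g). \tag{18}$$

By monotonicity of the normal cone, $(w+G^{\rm T}\lambda+JF(x')^{\rm T}\mu)\cdot h^+\le0$. This reads

$$\|h^+\|^2-\|h\|^2+\|w\|^2\le-2\,G^{\rm T}\lambda\cdot(h+w)-2\,\mu\cdot\pi JF(x')h^+.$$

Let $G_j$ be the rows of $G$. Cocoercivity gives $G_j\cdot h\ge\|G_j\|^2$, and convexity of the squared norm gives $\|G^{\rm T}\lambda\|^2\le\sum_j\lambda_j\|G_j\|^2$. So the first term on the right is at most

$$-2\sum_j\lambda_j\|G_j\|^2+\tfrac32\|G^{\rm T}\lambda\|^2+\tfrac23\|w\|^2\le-cg^2+\tfrac23\|w\|^2.$$

For the second term, balance gives $\pi JF(x')h^+=\sigma-\pi Gd$. Using (18), we obtain

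$$\|h^+\|^2-\|h\|^2+\tfrac13\|w\|^2+cg^2\le C(\|w\|+g)(\|\sigma\|+g\|d\|).$$

Decrease $\eta$ until the term containing $\|d\|$ is at most half of $\frac13\|w\|^2+cg^2$. Young's inequality then gives (16).

(iii) Apply (ii) to a run and its shift, for which $\sigma=0$. □

Inequality (16) provides no contraction. The point of the next proof is that its dissipation term is exactly enough to control the two errors in (8).

**Proposition 4.1** *The limit value $Y$ is Lipschitz on $V$.*

*Proof* Fix $x'\in V$ and a horizon $\bar k$. By continuity of $d$, if $x\in V\setminus\{x'\}$ is close enough to $x'$, the two runs stay within $\eta_0$ of each other up to time $\bar k$. Let $g_k$ be as in (16), and put

$$a_k=\|d^k\|,\qquad b_k=\|JF(x'^{k+1})-JF(x'^k)\|,\qquad \Omega_k=\max(\|h^0\|,\|\sigma^0\|,\dots,\|\sigma^k\|).$$

The constants below are independent of $\bar k$, $x$ and $x'$.

Summing (16) gives, for $k<\bar k$,

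$$\|h^{k+1}\|\le C\sqrt{k+1}\,\Omega_k. \tag{19}$$

By (8), it follows that

$$\Omega_{k+1}\le\Omega_k\Big(1+a_k\frac{g_k}{\Omega_k}+Cb_k\sqrt{k+1}\Big). \tag{20}$$

We show that both error terms have sums at most $C\ell$.

For the first one, divide (16) by $\Omega_k^2$ and use $\Omega_{k+1}\ge\Omega_k$:

$$\frac{\|h^{k+1}\|^2}{\Omega_{k+1}^2}+c\,\frac{g_k^2}{\Omega_k^2}\le\frac{\|h^k\|^2}{\Omega_k^2}+C.$$

Summation and the Cauchy–Schwarz inequality give $\sum_{i\le k}g_i/\Omega_i\le C(k+1)$. The sequence $(a_k)$ is nonincreasing by (17). Abel summation and Lemma 4.1 therefore yield

$$\sum_{k<\bar k}a_k\frac{g_k}{\Omega_k}\le C\sum_ka_k\le C\ell.$$

For the second one, let $a'_k=\|d'^k\|$. By (17), this sequence is nonincreasing and $\sum_{i\ge k}b_i^2\le Ca_k'^2$. Apply the Cauchy–Schwarz inequality on each block $2^i\le k+1<2^{i+1}$, and then Cauchy's condensation inequality:

$$\sum_kb_k\sqrt{k+1}\le C\sum_{i\ge0}2^ia'_{2^i-1}\le C\sum_ka'_k\le C\ell.$$

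Now (20) gives $\Omega_{\bar k}\le\exp(C\ell)\,\Omega_0\le C\|h^0\|$. We have $\pi(F(x^{\bar k})-F(x'^{\bar k}))=\sigma^{\bar k}+O(\|h^{\bar k}\|^2)$. For fixed $\bar k$, the remainder is $o(\|h^0\|)$ by (19). Thus

$$\limsup_{x\to x'}\frac{\|\pi F(x^{\bar k})-\pi F(x'^{\bar k})\|}{\|x-x'\|}\le C$$

at every $x'\in V$. As $V$ is convex, the map $x\mapsto\pi F(x^{\bar k})$ is $C$-Lipschitz on $V$. Letting $\bar k\to\infty$ shows that $\pi Y$ is Lipschitz. Since $Y(V)\subseteq\mathcal F$, the result follows from (2). □

### 4.3 Covering by PGM

**Theorem 4.1** *Let the objectives be convex with $L$-Lipschitz gradients on $\mathbb R^n$. Run PGM on the polytope $S$ from a uniform starting point, with $\alpha$ satisfying (13). Then:*

(i) *the closed set $\Sigma$ meets $\mathcal F$ in a set of zero area, and in a finite set if $r=2$;*

(ii) *on every compact $K\subseteq\mathcal F\setminus\Sigma$, the law $\nu$ is full, and almost surely*

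$$\operatorname{gap}_Q(K)=O\big((\log Q/Q)^{1/(r-1)}\big);$$

(iii) *$\nu(Z)>0$ for every Borel set $Z\subseteq\mathcal F$ of positive area.*

*Proof* Assertion (i) is Lemma 4.2(i). Let $\bar y=F(\bar x)\in\mathcal F\setminus\Sigma$, with multiplier $\bar\lambda>0$. Then $\bar x$ minimizes $\bar\lambda\cdot F$ on $S$. For $x=\bar x+h$ with $h\in T_{\bar x}$ small, we have $F(x)-Y(x)\ge0$ and

$$\bar\lambda\cdot\big(F(x)-Y(x)\big)\le\bar\lambda\cdot\big(F(x)-\bar y\big)\le\tfrac L2\|h\|^2.$$

Hence $F(x)-Y(x)=O(\|h\|^2)$. Together with Lemma 4.2(ii), this proves (7). By Proposition 4.1 and Lemma 2.1 with $\mathcal M=\mathcal F$, the law $\nu$ is full on a neighborhood of $\bar y$ in $\mathcal F$. Compactness and Proposition 2.1 give (ii), and (iii) follows as in Theorem 3.1. □

**Remark 4.1** 1. The runs can be truncated. The proofs use only starting points in finitely many neighborhoods, on which the convergence is uniform. There, RJM reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. For PGM, summing (15) with $z=\lim x^k$, and using $\lambda\ge ce$ and monotonicity, gives $\|F(x^k)-Y\|\le C/k$.

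2. The constants in (9) and (13) need not be known. Let each run draw its own $\alpha$ from $\{1,\frac12,\frac14,\dots\}$, each value with positive probability. The resulting law dominates a positive multiple of a law with short steps, so both theorems still apply. For the same reason, the uniform law on $S$ may be replaced by any density bounded away from zero.

## 5 Limits of Multistart Descent

### 5.1 An Active Line Search

Under (13), the Armijo test always accepts the first trial. We now show what can happen when it does not. For $p\ge2$ and $\rho>0$, consider the box

$$S_\rho=\{x=(\xi,v):\ |\xi|\le\rho,\ v\in[-\rho,0]^{p-1}\}.$$

RJM is run with $\alpha=1$, any $\phi$, and the initial basis formed by the slacks of the upper bounds. The nonbasic variables are then the $x_i+\rho$. PGM is run with $\alpha=1$ in the coordinates of the box, which corresponds to $\alpha=2$ in the standard form.

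**Theorem 5.1** *Let $p\ge2$ and $\beta\in\,]0,1[$. There are $\rho>0$ and two strongly convex $\mathcal C^\infty$ functions on $\mathbb R^p$, with Lipschitz gradients, whose efficient set on $S_\rho$ is $[-\rho,\rho]\times\{0\}$. The arc $K=F([-\rho/2,\rho/2]\times\{0\})$ avoids the set $\Sigma$ of Sect. 4.1, and both of the above methods satisfy the following.*

(i) *The runs started in the interior of $S_\rho$ have only countably many limit values in $K$.*

(ii) *For every subarc $K'\subseteq K$ of positive length, all small $\varepsilon>0$ and all $Q$,*

$$\mathbb P\big(\operatorname{gap}_Q(K')\le\varepsilon\big)\le C\,Q\,\varepsilon^{(p+1)/2}.$$

*Proof* We take a quadratic problem on which the unit step meets the Armijo test with equality. A flat perturbation then decides the outcome of the test, and we use it to steer each run to a point of a grid.

*Step 1: the objectives.* Put $\gamma=1-\beta$, $\theta=10^{-5}$, and

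$$q_0=\frac{4\gamma\theta}{1+\theta},\qquad \kappa=\frac{2\gamma(1-\theta)}{1+\theta},\qquad a_t=\frac{\kappa}{2-tq_0},\qquad \delta=\frac{a_1-a_{1/2}}2>0.$$

Define

$$\omega=\|v\|^2,\qquad \zeta=\frac1\delta\Big(\xi+\frac{a_1+a_{1/2}}2\,\omega\Big),\qquad \varepsilon_l=2^{-l-5}.$$

Let $\chi_0:\mathbb R\to[-1,1]$ be smooth and $1$-periodic, equal to $1$ on $[q_0,\frac12-q_0]$ and to $-1$ on $[\frac12+q_0,1-q_0]$. Let $\vartheta\ge0$ be smooth, supported in $[\frac12,\frac32]$ and equal to $1$ on $[\frac34,1]$, with $\sum_{l\in\mathbb Z}\vartheta(2^l\omega)=1$ for $\omega>0$. Set

$$\chi=\sum_{l\ge l_0}\vartheta(2^l\omega)\,\chi_0(\zeta/\varepsilon_l),\qquad \psi=\exp(-1/\omega)\,\chi,$$

with $\psi=0$ where $\omega=0$. The derivatives of order $k$ of $\chi$ in $(\xi,\omega)$ are $O(\omega^{-k})$. So $\psi$ is $\mathcal C^\infty$, all its derivatives vanish at $v=0$, and we can fix $l_0$ so large that $\|\nabla^2\psi\|\le\gamma$ everywhere. Let

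$$f_1(x)=\xi+\gamma\|x\|^2+\psi(x),\qquad f_2(x)=\theta\big(-\xi+\gamma\|x\|^2\big).$$

Both functions are strongly convex with Lipschitz gradients.

Take $\rho$ small, and in particular such that $\omega\le2^{-l_0}$ on $S_\rho$. For fixed $\xi$, both objectives are minimized only at $v=0$. Along that axis, $\partial_\xi f_1\ge\frac12$ and $\partial_\xi f_2<0$. This identifies the efficient set and shows that $K\cap\Sigma=\emptyset$.

If $\xi^0>3\rho/4$, then $f_2(x^0)<-5\theta\rho/8$, whereas $y_2\ge-\theta\rho/2$ on $K$. Such runs end at a fixed distance from $K$, so we only consider interior starting points with $\xi^0\le3\rho/4$.

*Step 2: the direction.* Let $-d$ be the point of least norm on the segment $[\nabla f_1(x),\nabla f_2(x)]$. In this step, $o(1)$ is uniform on $S_\rho$ as $\rho\to0$. The weights of this point tend to $(\theta,1)/(1+\theta)$, so they are positive, and

$$\nabla f_1(x)\cdot d=\nabla f_2(x)\cdot d=-\|d\|^2. \tag{21}$$

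Since $\psi$ depends only on $(\xi,\omega)$, we have $d_v=-qv$ with $q=q_0+o(1)$. The first equality in (21) then gives $d_\xi=(\kappa+o(1))q\omega$. For a step of length $t\in\{1,\frac12\}$,

$$\omega-\omega^+=tq(2-tq)\,\omega,\qquad \xi^+-\xi=(a_t+o(1))(\omega-\omega^+).$$

So, for small $\rho$, the quantity $\zeta$ increases if $t=1$ and decreases if $t=\frac12$. In both cases,

$$\tfrac12q_0\omega\le\omega-\omega^+\le3q_0\omega,\qquad \tfrac12(\omega-\omega^+)\le|\zeta^+-\zeta|\le2(\omega-\omega^+). \tag{22}$$

Under such steps, $v$ is multiplied by numbers in $]0,1[$, and $\xi$ increases in total by at most $C\omega^0=O(\rho^2)$. The iterates and the trial points $x+d$ thus remain interior, and $d$ solves (4). All components of $d$ are positive, so near the above weights the objective of $(\mathcal P_x)$ equals the strictly convex function $\frac12\|JF(x)^{\rm T}\lambda\|^2$. Hence $d$ is also the RJM direction, and the basis never changes.

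*Step 3: the line search.* By (21), $f_2$ passes the test (3) for every $t\le1$. For $f_1$,

$$\begin{aligned}f_1(x+td)-f_1(x)-\beta t\nabla f_1(x)\cdot d={}&-\gamma t(1-t)\|d\|^2\\&+\psi(x+td)-\psi(x)-t\nabla\psi(x)\cdot d.\end{aligned}$$

This is negative for $t=\frac12$, because $\|\nabla^2\psi\|\le\gamma$. For $t=1$, we use $\nabla\omega\cdot d=-2q\omega$, $\nabla\chi\cdot d=O(1)$ and $|\psi(x+d)|\le\exp(-1/\omega)$. The expression becomes

$$\exp(-1/\omega)\Big(\frac{2q\chi(x)}\omega+O(1)\Big).$$

Thus, for small $\rho$, the steplength is always $1$ or $\frac12$. Where $\chi=1$, it is $\frac12$ and $\zeta$ decreases. Where $\chi=-1$, it is $1$ and $\zeta$ increases.

*Step 4: capture.* We claim that if $\omega^0\ge2^{-l}$, then $\zeta^k$ converges to a point of $\varepsilon_l\mathbb Z$. Call *phase $l$* the set of steps that begin with $2^l\omega\in[\frac34,1]$. During this phase, $\chi=\chi_0(\zeta/\varepsilon_l)$. By (22), each of its steps changes $\zeta$ by at least $6q_0\varepsilon_l$, and their total length exceeds $3\varepsilon_l$. Every step that begins with $2^l\omega\le1$ changes $\zeta$ by at most $192q_0\varepsilon_l<\varepsilon_l/100$.

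If the phase begins within $q_0\varepsilon_l$ of a midpoint of the grid $\varepsilon_l\mathbb Z$, its first step leaves that zone. From then on, $\zeta$ moves toward the nearest grid point $\zeta^*$. Before the phase ends, it enters the window $|\zeta-\zeta^*|\le\varepsilon_l/50$.

It stays in this window while $2^l\omega\in[\frac38,1]$. Indeed, only the terms $l$ and $l+1$ of $\chi$ are then present. For $q_0\varepsilon_l\le|\zeta-\zeta^*|\le\varepsilon_l/50$, both factors $\chi_0$ equal the sign of $\zeta-\zeta^*$, so the step points toward $\zeta^*$. If $|\zeta-\zeta^*|<q_0\varepsilon_l$, the step is too short to leave the window.

At the beginning of phase $l+1$, the point $\zeta$ is therefore within $\varepsilon_{l+1}/25$ of $\zeta^*\in\varepsilon_{l+1}\mathbb Z$, and the argument repeats with the same $\zeta^*$. This proves the claim. Since $\omega^k\to0$, the run converges to $(\delta\zeta^*,0)$, and (i) follows.

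*Step 5: the gaps.* Choose $l$ with $8\varepsilon<\delta\varepsilon_l\le16\varepsilon$. For small $\varepsilon$, there is a midpoint $\xi^*$ of the grid $\delta\varepsilon_l\mathbb Z$ with $F(\xi^*,0)\in K'$. A run that ends within $\varepsilon$ of this value has $|\lim\xi^k-\xi^*|\le2\varepsilon$, so its limit is not on that grid. By Step 4, $\omega^0<2^{-l}\le C\varepsilon$, and hence $|\xi^0-\xi^*|\le C\varepsilon$. These starting points have volume at most $C\varepsilon\cdot\varepsilon^{(p-1)/2}$. A union bound over the $Q$ runs proves (ii). □

**Remark 5.1** By Theorem 4.1, PGM with short steps covers the same arc with $O(\varepsilon^{-1}\log(1/\varepsilon))$ runs. The loss is thus due to the choice of steps alone. The example is not generic, so it does not show that (9) is necessary in Theorem 3.1(ii).

### 5.2 The Exceptional Set and the Constants

The following elementary example is in the spirit of [15]. On $[0,1]^p$, let $\tau(x)=p^{-1}\sum_ix_i$ and $F=(\tau,-\tau)$. Every point is efficient, so every descent method stops at once. For a uniform point,

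$$\mathbb P(\tau\le\varepsilon)\le\frac{(p\varepsilon)^p}{p!},\qquad \mathbb P(\tau\le\tfrac14)\le\exp(-p/8),$$

by the volume of a simplex and by Hoeffding's inequality. For $p\ge2$, the first bound shows that (6) fails if $K$ contains an endpoint of the front. So the set $\Sigma$ cannot be dropped from Theorem 4.1(ii). The second bound shows that the constant in Definition 2.1 can be exponentially small in $p$, even on a fixed arc away from the endpoints.

## 6 Conclusions

We have given a quantitative basis for approximating a Pareto front by descent from random points. With short steps, the limit values charge every part of the front of positive area. Away from a closed null set, they cover it at the best possible rate up to a logarithm. This holds for PGM on all convex problems with Lipschitz gradients over a polytope. It holds for RJM, with a random initial basis, on generic $\mathcal C^2$ problems over a nondegenerate polytope. Weighted sums with uniformly drawn weights lack this property even for linear problems. The insensitivity to dimension reported in [7] is thus valid for the exponent of the covering rate under these assumptions, but not in general for its constant. We have also seen that a line search that is harmless for each single run can make the law of the limit value purely atomic on an arc of the front.

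Three questions remain open. We do not know whether Theorem 4.1 holds for RJM without a generic perturbation. We do not know whether an active line search still gives a positive density on generic problems. Finally, it would be useful to identify the problems and populations for which the constants are polynomial in the dimension. This would matter for optimization over the Pareto front, the application proposed at the end of [7].
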